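# Factorized Projection Without Factorized Curvature: Sharp Sketch Sizes for Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale influence computation often compresses gradients with a factorized sketch $P=P_A\otimes P_E$. Existing guarantees for the resulting influence scores assume that the curvature $F$ is itself a Kronecker product. We ask how large the two factors must be when $F$ is an arbitrary positive semidefinite matrix.

The answer depends on the effective dimension $D=\operatorname{tr}F(F+\lambda I)^{-1}$ and on the norms $D_A,D_E$ of the two partial traces of $F(F+\lambda I)^{-1}$. We show the following. (i) **Unregularized projection:** a dimension count determines the smallest exact square sketch up to an absolute constant. (ii) **Regularized projection:** at constant failure probability, Gaussian factors achieve error $\varepsilon$ when
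$$m_A\gtrsim\varepsilon^{-2}\Big[D_A\Big(1+\frac{\log D_E}{\log D_A}\Big)+\log D\Big],$$
the symmetric condition holds for $m_E$, and $m_Am_E\gtrsim\varepsilon^{-2}D$. Every term, including the ratio of logarithms, is worst-case necessary for all values of the three parameters. (iii) **Eigenvalue-corrected curvature:** for EK-FAC the ratio of logarithms disappears. The same sketch sizes also control **out-of-range test gradients**, with no dependence on rank.

## 1 Introduction

Influence functions attribute a prediction to training examples through a bilinear form in the inverse curvature (Koh and Liang, 2017). At scale, the gradient of a layer is a large matrix. Methods such as LoGra and TrackStar project it from both sides and then invert the curvature of the projected gradients (Choe et al., 2024; Chang et al., 2025). Their sketch is therefore a Kronecker product, although the curvature being sketched need not be one.

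Hu et al. (2026) analyze two cases: a dense sketch of any curvature, and a Kronecker sketch of a Kronecker curvature. In the second case each factor of the sketch can be analyzed against its own factor of the curvature. This leaves a basic question: *what does a factorized sketch need when the curvature has no factors?*

**Setup and Notation.** Let $\mathcal A=\mathbb R^{d_A}$ and $\mathcal E=\mathbb R^{d_E}$, and let $F\succeq0$ act on $\mathbb R^d=\mathcal A\otimes\mathcal E$. The exact and sketched influences are
$$\tau_\lambda(g,g')=g^\top(F+\lambda I)^{-1}g',\qquad \widetilde\tau_\lambda(g,g')=(Pg)^\top(PFP^\top+\lambda I)^{-1}Pg',$$
with pseudoinverses when $\lambda=0$. Unless stated otherwise, $P=P_A\otimes P_E$, where $P_A\in\mathbb R^{m_A\times d_A}$ and $P_E\in\mathbb R^{m_E\times d_E}$ have independent centered Gaussian entries of variance $1/m_A$ and $1/m_E$. Put $m=m_Am_E$. We write $\|\cdot\|$ for Euclidean and operator norms, and $C,c$ for positive absolute constants.

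The partial traces are the linear maps with $\operatorname{tr}_A(X\otimes Y)=(\operatorname{tr}X)Y$ and $\operatorname{tr}_E(X\otimes Y)=(\operatorname{tr}Y)X$. For $\lambda>0$ and $H=F(F+\lambda I)^{-1}$, define
$$d^A_\lambda=\|\operatorname{tr}_AH\|,\qquad d^E_\lambda=\|\operatorname{tr}_EH\|,\qquad d_\lambda=\operatorname{tr}H.$$
Thus $d_\lambda^A$ is the largest share of the effective dimension carried by one slice $\mathcal A\otimes v$.

We say that a matrix $0\preceq H\preceq I$ has *profile* $(D_A,D_E,D)$ if these numbers are at least $2$ and are upper bounds on $\|\operatorname{tr}_AH\|$, $\|\operatorname{tr}_EH\|$ and $\operatorname{tr}H$. Finally, set
$$\kappa_A=D_A\Big(1+\frac{\log D_E}{\log D_A}\Big),\qquad \kappa_E=D_E\Big(1+\frac{\log D_A}{\log D_E}\Big).$$

**Our Contributions.** Without regularization, the sketch must be injective on $\operatorname{range}(F)$. Dimension counting gives obstructions to injectivity, and we determine how close they come to being the only ones.

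> **Main Result 1 (Unregularized projection, Theorem 1):** If the sizes $(D_A,D_E)$ pass the dimension count, then factors of sizes $O(\kappa_A)$ and $O(\kappa_E)$ preserve influence exactly. These sizes are optimal, even for sketches chosen with knowledge of $F$.

With regularization there are three constraints: one for each factor and one for their product.

> **Main Result 2 (Regularized projection, Theorems 2 and 4):** The conditions
> $$m_A\ge C\,\frac{\kappa_A+\log(D/\delta)}{\varepsilon^2},\qquad m_E\ge C\,\frac{\kappa_E+\log(D/\delta)}{\varepsilon^2},\qquad m_Am_E\ge C\,\frac{D}{\varepsilon^2}\tag{$\star$}$$
> give error $\varepsilon$ with probability $1-\delta$ whenever $H$ has profile $(D_A,D_E,D)$. Up to the constant, they are also necessary for such a guarantee.

As a special case, Corollary 6 gives sharp sizes for EK-FAC curvature, a case left open by Hu et al. (2026). We then remove the range restriction on the test gradient.

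> **Main Result 3 (Projection leakage, Theorem 7):** Condition $(\star)$, with $\delta/k$ in place of $\delta$, controls the leakage of $k$ arbitrary test gradients.

### 1.1 Related Works

The closest work is Hu et al. (2026). We use their error criterion, their characterization of exactness by injectivity, and their reduction of influence error to a covariance deviation. Seth et al. (2026) study the damping induced by two-sided sketches, with analytic results for Kronecker curvature. Iwen et al. (2021) embed spans of incoherent rank-one tensors by modewise sketches of total size quadratic in the subspace dimension. Khatri–Rao sketches achieve nearly linear size (Beretta and Musco, 2026), but their rows are independent, unlike those of $P_A\otimes P_E$. Partial traces also govern the variance of Kronecker trace estimators (Meyer and Avron, 2023).

General matrix inequalities already identify our three parameters. The iterated noncommutative Khintchine inequality (Bandeira et al., 2024, Theorem 2.4) bounds $\|PH^{1/2}\|$ in terms of $d^A_\lambda/m_A$, $d^E_\lambda/m_E$ and $d_\lambda/m$, losing a logarithm of the ambient dimension. Its strong form has an error term containing $\sqrt{d^E_\lambda/m_A}$ times logarithms, which need not be small under $(\star)$.

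We bound trace moments by truncated creation and annihilation operators, as in Bandeira et al. (2026). Our elementary estimate (7) has the form of their Corollary 2.4. The new ingredient is Lemma 11, a dimension-free bound on the annihilation operator that produces the sharp quantity $\kappa_A$. Lemma 9 is an instance of the variational method of Kempf and Ness (1979), familiar from operator scaling (Garg et al., 2020).

## 2 Factorized Projection of General Curvature

### 2.1 Unregularized Projection

Let $V=\operatorname{range}(F)$, and call $P$ *exact* if $\widetilde\tau_0=\tau_0$ on $V\times V$. By Hu et al. (2026, Theorem 1), $P$ is exact if and only if it is injective on $V$.

Call a pair $(D_A,D_E)$ *admissible* if $\dim V\le D_AD_E$ and, for all subspaces $S\subseteq\mathcal A$ and $T\subseteq\mathcal E$,
$$\dim\big(V\cap(S\otimes\mathcal E+\mathcal A\otimes T)\big)\le D_E\dim S+D_A\dim T.\tag{1}$$

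**Theorem 1 (Barrier for general curvature).**

1. If some factorized sketch of sizes $(m_A,m_E)$ is exact, then $(m_A,m_E)$ is admissible.
2. If $(D_A,D_E)$ is admissible and $D_A,D_E\ge2$, then Gaussian factors with $m_A\ge C\kappa_A$ and $m_E\ge C\kappa_E$ are almost surely exact.
3. For all $D_A,D_E\ge2$, there is an $F$ for which this pair is admissible and every exact factorized sketch has $m_A\ge\kappa_A/21$.

The proof is in Appendix A. When $D_A=D_E$, both $\kappa_A$ and $\kappa_E$ equal $2D_A$. Hence, for every $F$, dimension counting determines the smallest exact square sketch up to a constant. For unbalanced sketches it can be wrong by an unbounded factor.

### 2.2 Regularized Projection

Fix $\lambda>0$. The guarantee we seek is
$$|\widetilde\tau_\lambda(g,g')-\tau_\lambda(g,g')|\le\varepsilon\sqrt{\tau_0(g,g)\,\tau_0(g',g')}\quad\text{for all }g,g'\in\operatorname{range}(F).\tag{2}$$

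**Theorem 2 (Upper bound for general curvature).** Let $F(F+\lambda I)^{-1}$ have profile $(D_A,D_E,D)$, and let $\varepsilon,\delta\in(0,1)$. Under $(\star)$, the guarantee (2) holds with probability at least $1-\delta$.

The main work is the following statement, proved in Appendices B.1 and B.2.

**Theorem 3 (Covariance deviation).** Let $0\preceq H\preceq I$ have profile $(D_A,D_E,D)$, and let $\varepsilon,\delta\in(0,1)$. Put $B=H^{1/2}$ and $Z=B(P^\top P-I)B$. Under $(\star)$, $\|Z\|\le\varepsilon/2$ with probability at least $1-\delta$.

If $H$ equals its partial transpose $H^{T_A}$ on $\mathcal A$, then $\kappa_A,\kappa_E$ may be replaced by $D_A,D_E$.

*Proof of Theorem 2.* We follow the reduction of Hu et al. (2026). Write $g=F^{1/2}y$ and $g'=F^{1/2}y'$ with $y,y'\in\operatorname{range}(F)$, so that $\|y\|^2=\tau_0(g,g)$ and likewise for $y'$. Let $F_\lambda=F+\lambda I$ and $G=F^{1/2}P^\top PF^{1/2}$. Then
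$$G+\lambda I=F_\lambda^{1/2}(I+Z)F_\lambda^{1/2}.\tag{3}$$
The push-through identity gives $\widetilde\tau_\lambda(g,g')=y^\top G(G+\lambda I)^{-1}y'$. Therefore
$$\widetilde\tau_\lambda(g,g')-\tau_\lambda(g,g')=\lambda\,y^\top F_\lambda^{-1/2}Z(I+Z)^{-1}F_\lambda^{-1/2}y'.$$
If $\|Z\|\le\varepsilon/2$, this has absolute value at most $\varepsilon\|y\|\|y'\|$. ∎

No term of $(\star)$ can be improved.

**Theorem 4 (Lower bound for every profile).** Let $2\le D_A,D_E\le D$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,10^{-4}]$. Suppose that Gaussian factors of sizes $(m_A,m_E)$ achieve (2) with probability at least $1-\delta$ for every $F$, in any dimensions, for which $H$ has profile $(D_A,D_E,D)$. Then $(\star)$ holds with $C$ replaced by an absolute constant $c>0$.

Theorem 4 is a worst-case statement. For the stronger conclusion of Theorem 3, the three dimensions are necessary on every instance.

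**Proposition 5 (Lower bound for every curvature).** For any $F$, if $\|Z\|\le1$ with probability at least $1-10^{-4}$, then
$$m_A\ge d_\lambda^A/8,\qquad m_E\ge d_\lambda^E/8,\qquad m_Am_E\ge d_\lambda/8.$$

Both proofs are in Appendix B.3.

*Remark.* Take $D_A=D_E=\max\{2,d_\lambda^A,d_\lambda^E\}$ in Theorem 3, and fix $\varepsilon$ and $\delta\le10^{-4}$. For every $F$, the smallest square sketch achieving $\|Z\|\le\varepsilon/2$ then has side
$$\Theta\big(\max\{1,\ d_\lambda^A,\ d_\lambda^E,\ \sqrt{d_\lambda}\}\big),$$
with no logarithmic factor.

### 2.3 Eigenvalue-Corrected Curvature

EK-FAC (George et al., 2018) uses $F=\sum_{i,j}s_{ij}\,u_iu_i^\top\otimes v_jv_j^\top$, with orthonormal bases $(u_i),(v_j)$ and arbitrary $s_{ij}\ge0$.

**Corollary 6.** For such $F$, put $h_{ij}=s_{ij}/(s_{ij}+\lambda)$. Then
$$d_\lambda^A=\max_j\sum_ih_{ij},\qquad d_\lambda^E=\max_i\sum_jh_{ij},\qquad d_\lambda=\sum_{i,j}h_{ij}.$$
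Within this class, Theorems 2 and 4 both hold with $D_A,D_E$ in place of $\kappa_A,\kappa_E$.

*Proof.* The formulas and the identity $H^{T_A}=H$ follow from $H=\sum h_{ij}u_iu_i^\top\otimes v_jv_j^\top$. The upper bound is then the last assertion of Theorem 3. For the lower bound, use the instances in Appendix B.3, taking $q=1$ in Lemma 10. They are diagonal in a product basis. ∎

For $F=A\otimes E$, we get $d_\lambda^A=\operatorname{tr}A(A+\lambda I/\|E\|)^{-1}$. This is the rescaled effective dimension that appears in the K-FAC theorem of Hu et al. (2026).

## 3 Leakage from Out-of-Range Test Gradients

Let $g'_\perp$ be the component of a test gradient in $\ker(F)$. It contributes nothing to $\tau_\lambda(g,g')$ when $g\in\operatorname{range}(F)$, but it does contribute to $\widetilde\tau_\lambda(g,g')$.

The factorized leakage bound of Hu et al. (2026) assumes Kronecker curvature and rank-one test gradients, and its sketch sizes exceed the ranks of the curvature factors. In the normalization of (2), none of these is needed.

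**Theorem 7.** In the setting of Theorem 2, fix $g'_1,\dots,g'_k\in\mathbb R^d$ and assume $(\star)$ with $\delta/k$ in place of $\delta$. With probability at least $1-\delta$, for all $j$ and all $g\in\operatorname{range}(F)$,
$$|\widetilde\tau_\lambda(g,g'_{j,\perp})|\le\varepsilon\sqrt{\tau_0(g,g)}\,\|g'_{j,\perp}\|/\sqrt\lambda.$$

*Proof.* By homogeneity and a union bound, it suffices to treat one unit vector $v\in\ker(F)$. The matrix $H+vv^\top$ has square root $B+vv^\top$ and profile $(2D_A,2D_E,2D)$. After enlarging $C$, Theorem 3 bounds its deviation matrix by $\varepsilon/2$.

Both $Z$ and $BP^\top Pv$ are blocks of that matrix, so each has norm at most $\varepsilon/2$. By the push-through identity and (3),
$$\widetilde\tau_\lambda(g,v)=y^\top F_\lambda^{-1/2}(I+Z)^{-1}BP^\top Pv.$$
This has absolute value at most $\varepsilon\|y\|/\sqrt\lambda$. ∎

## 4 Discussion

**The Cost of Factorization.** With $L=\log(D/\delta)$, the optimal total size for a profile is
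$$m\asymp\frac D{\varepsilon^2}+\frac{(\kappa_A+L)(\kappa_E+L)}{\varepsilon^4}.$$
The first term is the cost of a dense sketch. It dominates when the curvature is spread over many slices.

For example, take $n$ gradients $a_i\otimes b_i$, where both $(a_i)$ and $(b_i)$ are orthonormal. Their empirical Fisher has $d_\lambda^A,d_\lambda^E\le1$, so $m=O(n/\varepsilon^2)$ suffices for large $n$. Its K-FAC approximation has rank $n^2$.

In such cases a factorized sketch even stays within the spectral edges $1\pm\sqrt y$ of a dense Gaussian sketch.

**Corollary 8.** Consider subspaces $V$ of dimension $r\to\infty$ whose projectors have profile $(D_A,D_E,r)$. Suppose that $\kappa_A+\log r=o(m_A)$, $\kappa_E+\log r=o(m_E)$, and $r/m\to y\in(0,1)$. With probability tending to one, all singular values of $P|_V$ lie in $[1-\sqrt y-o(1),\,1+\sqrt y+o(1)]$.

The proof is in Appendix B.2.

## 5 Conclusion

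Factorized projection does not require factorized curvature. Three spectral quantities determine its worst-case cost up to constants, including an unavoidable penalty when the two partial dimensions are very unequal.

Two questions remain. Our probabilistic results concern Gaussian factors, whereas the K-FAC theorem of Hu et al. (2026) allows general sub-Gaussian rows. Also, Proposition 5 concerns the covariance deviation, and we do not characterize the weaker guarantee (2) instance by instance.

## Appendix A. Proofs for Section 2.1 (Unregularized Projection)

We first turn the dimension count into a bound on partial traces.

**Lemma 9.** If $V$ satisfies (1), there are invertible $M_A,M_E$ such that the projector $\Pi$ onto $(M_A\otimes M_E)V$ satisfies $\|\operatorname{tr}_A\Pi\|\le3D_A$ and $\|\operatorname{tr}_E\Pi\|\le3D_E$.

*Proof.* Let the columns of $U$ be an orthonormal basis of $V$. For $X,Y\succeq0$, set
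$$\phi(X,Y)=\log\det\big(U^\top(e^{-X}\otimes e^{-Y})U\big)+3D_E\operatorname{tr}X+3D_A\operatorname{tr}Y.$$

Fix $(X,Y)\ne0$, with eigenvalues $x_i,y_j$. Work in the product eigenbasis, and give row $(i,j)$ of $U$ the weight $x_i+y_j$. By Cauchy–Binet, the determinant at $(sX,sY)$ is $\sum_I\det(U_I)^2e^{-sw(I)}$, where $w(I)$ is the total weight of the row set $I$. In particular, $\phi$ is convex along rays.

Choose a row basis $I$ greedily, in order of increasing weight. The number of chosen rows of weight above $u$ equals the dimension of the subspace of $V$ supported on rows of weight above $u$. Each such row has $x_i>u/2$ or $y_j>u/2$. By (1),
$$w(I)\le\int_0^\infty\big(D_E\,\#\{i:x_i>u/2\}+D_A\,\#\{j:y_j>u/2\}\big)\,du=2D_E\operatorname{tr}X+2D_A\operatorname{tr}Y.$$
Thus $\phi\to\infty$ along every ray. The closed set $\{\phi\le0\}$ is star-shaped about $0$ and contains no ray, so it is compact. Hence $\phi$ has a minimizer $(X,Y)$.

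Put $M_A=e^{-X/2}$ and $M_E=e^{-Y/2}$. For a unit vector $v$ and small $s\ge0$, replacing $e^{-X}$ by $M_A(I-svv^\top)M_A$ is feasible. The derivative of $\phi$ at $s=0$ is $3D_E-v^\top(\operatorname{tr}_E\Pi)v$, and it must be nonnegative. The other bound is symmetric. ∎

The hard instances are spaces of symmetric tensors.

**Lemma 10.** For $D_A,D_E\ge2$, there are $n\ge\kappa_A/21$ and a subspace $V\subseteq\mathbb R^n\otimes\mathcal E$ with two properties:

- its projector has profile $(D_A,D_E,\max\{D_A,D_E\})$;
- every unit $x\in\mathbb R^n$ has a unit $y$ with $x\otimes y\in V$.

*Proof.* Let $\rho=\log D_E/\log D_A$, $q=\max\{1,\lfloor\rho/3\rfloor\}$ and $n=q(\lfloor D_A\rfloor-1)$. Since $q\ge(1+\rho)/7$ and $\lfloor D_A\rfloor-1\ge D_A/3$, we have $n\ge\kappa_A/21$.

Take $\mathcal E=(\mathbb R^n)^{\otimes(q-1)}$, and let $V$ be the space of symmetric tensors of order $q$. It contains every $x\otimes x^{\otimes(q-1)}$. Its projector satisfies
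$$\Pi_q=\frac1q\Big(I+\sum_{j=2}^q\mathrm{Swap}_{1j}\Big)(I\otimes\Pi_{q-1}).$$
Hence $\operatorname{tr}_A\Pi_q=\frac{n+q-1}{q}\Pi_{q-1}$, which has norm at most $D_A$.

If $\rho\ge3$, then
$$\|\operatorname{tr}_E\Pi_q\|\le\dim V=\binom{n+q-1}q\le(eD_A)^q\le D_A^{3q}\le D_E.$$
Otherwise $q=1$, so $\|\operatorname{tr}_E\Pi_q\|=1$ and $\dim V\le D_A$. ∎

*Proof of Theorem 1.* For part 1, the sketch maps $S\otimes\mathcal E+\mathcal A\otimes T$ into $P_AS\otimes\mathbb R^{m_E}+\mathbb R^{m_A}\otimes P_ET$. Injectivity on $V$ gives (1) and $\dim V\le m$.

For part 2, the projector from Lemma 9 has profile $(3D_A,3D_E,D_AD_E)$. Apply Theorem 3 with $\varepsilon=\delta=1/2$. Its hypotheses hold for large $C$, because $\log(D_AD_E)\le\min\{\kappa_A,\kappa_E\}$. Some $P_AM_A\otimes P_EM_E$ is therefore injective on $V$. So $\det(U^\top P^\top PU)$ is a nonzero polynomial in the entries of the factors, and it is almost surely nonzero.

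For part 3, let $F=\Pi$ be the projector from Lemma 10. The left side of (1) is at most
$$\operatorname{tr}\big[\Pi(\Pi_S\otimes I+I\otimes\Pi_T)\big]\le D_E\dim S+D_A\dim T,$$
where $\Pi_S,\Pi_T$ project onto $S,T$. So the pair is admissible. If $m_A<n$, any unit $x\in\ker P_A$ gives a nonzero $x\otimes y\in V\cap\ker P$. ∎

## Appendix B. Proofs for Section 2.2 (Regularized Projection)

### B.1 Proof of a Monogamy Inequality

Fix $H=B^2$ with profile $(D_A,D_E,D)$. Write $\mathcal V=\mathbb R^d$ for the domain of $B$, and put $B_j=(e_j^\top\otimes I)B:\mathcal V\to\mathcal E$. Define
$$\beta:\mathcal V\otimes\mathcal A\to\mathcal E,\quad v\otimes e_j\mapsto B_jv,\qquad\quad \gamma:\mathcal A\to\mathcal E\otimes\mathcal V,\quad e_j\mapsto\operatorname{vec}B_j.$$
Then $\beta\beta^\top=\operatorname{tr}_AH$ and $\gamma^\top\gamma=\operatorname{tr}_EH$, so $\|\beta\|^2\le D_A$ and $\|\gamma\|^2\le D_E$. Let
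$$J=\beta^\top\beta=\sum_{j,l}B_j^\top B_l\otimes e_je_l^\top.$$

On $\mathcal V\otimes\mathcal A^{\otimes t}$, call the copies of $\mathcal A$ *slots*. Let $J_s$ and $\beta_s$ act on $\mathcal V$ and slot $s$, and set
$$S_t=J_1+\dots+J_t,\qquad\Lambda_t=\|S_t\|.$$
The sequence $\Lambda_t$ is nondecreasing. The trivial bound $\Lambda_t\le tD_A$ would cost a logarithm in Theorem 3. The next lemma limits how many of the $J_s$ can be large at once, in the spirit of monogamy of entanglement.

**Lemma 11.** For every $t\ge1$, $\ \Lambda_t\le C(\kappa_A+t)$.

*Proof.* Write $W^\Gamma$ for the transpose of $W$ on all slots, leaving $\mathcal V$ untouched. We have $J^\Gamma=(B\otimes I)\,\mathrm{Swap}\,(B\otimes I)$, where the swap exchanges the two copies of $\mathcal A$. Hence $\|J^\Gamma\|\le1$.

**Step 1: Products over distinct slots.** Let $s\ne u$, and let $W$ act on $\mathcal V$ and on slots other than $s,u$. We claim that
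$$\|J_sWJ_u\|\le D_AD_E\|W^\Gamma\|.\tag{4}$$
Index slot $s$ by $j$, slot $u$ by $l$, the other slots by $\mu,\mu'$, and $\mathcal E$ by $f,f'$. The entry of $\beta_sW\beta_u^\top$ in row $(f,\mu,l)$ and column $(f',\mu',j)$ is
$$\sum_{v,v'}B_j[f,v]\;W[(v,\mu),(v',\mu')]\;B_l[f',v'].$$
This is a composition of three maps, each tensored with an identity:

- $\gamma$ sends $j$ to $(f,v)$;
- $(W^\Gamma)^\top$ sends $(v,\mu')$ to $(v',\mu)$;
- $\gamma^\top$ sends $(f',v')$ to $l$.

So $\|\beta_sW\beta_u^\top\|\le D_E\|W^\Gamma\|$, which proves (4).

For distinct slots, $(J_{s_1}\cdots J_{s_k})^\Gamma=J_{s_1}^\Gamma\cdots J_{s_k}^\Gamma$ is a contraction. By (4), a product of $J_s$ over distinct slots has norm at most $D_AD_E$, whatever its length. Lengths $0$ and $1$ are immediate.

**Step 2: Few slots.** Let $\psi$ be a top unit eigenvector of $S_t$, and consider the polynomial
$$h(w)=\Big\langle\psi,\ \prod_{s=1}^t\Big(I+\frac{w-1}{D_A}J_s\Big)\psi\Big\rangle,$$
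with the factors in increasing order of $s$. It satisfies $h(1)=1$ and $h'(1)=\Lambda_t/D_A$.

On $|w|=1$, each factor is a normal matrix whose eigenvalues are convex combinations of $1$ and $w$. So $|h|\le1$ there. On $|w|=D_A$, expanding the product and using Step 1 gives
$$|h(w)|\le D_AD_E(1+|w-1|/D_A)^t\le3^tD_AD_E.$$
Hadamard's three-circles theorem yields
$$\log|h(w)|\le\frac{\log w}{\log D_A}\log(3^tD_AD_E)\qquad(1\le w\le D_A).$$
Both sides vanish at $w=1$. Comparing their derivatives there,
$$\Lambda_t\le D_A\,\frac{\log(D_AD_E)+t\log3}{\log D_A}.\tag{5}$$
This proves the lemma for $t=O(\log(D_AD_E))$. The remaining steps reduce general $t$ to that case.

**Step 3: Transposed powers.** We claim that for all $t,k\ge1$,
$$\|(S_t^k)^\Gamma\|\le\big(4\max\{t,\Lambda_k\}\big)^k.\tag{6}$$
A slot can now be visited repeatedly. We record whether its visits have not begun (state 0), are under way (state 1), or have ended (state 2).

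Replace each slot by $\mathcal A_0\oplus\mathcal A_1\oplus\mathcal A_2$, where $\mathcal A_0=\mathcal A_2=\mathcal A$ and $\mathcal A_1=\mathcal A^{\otimes3}$. Put $\omega=\sum_je_j\otimes e_j$, $\iota_1x=\omega\otimes x$ and $\iota_2x=x\otimes\omega$. For a matrix $X$ on $\mathcal A$, let $\widehat X=I\otimes X\otimes I$, so that $\iota_2^\top\widehat X\iota_1=X^\top$. Define $\pi(X)$ by its four nonzero blocks:
$$0\to1:\ \widehat X\iota_1,\qquad1\to1:\ \widehat X,\qquad1\to2:\ \iota_2^\top\widehat X,\qquad0\to2:\ X^\top.$$
For $n\ge1$, the product $\pi(X_1)\cdots\pi(X_n)$ has zero $0\to0$ block, and its $0\to2$ block is $(X_1\cdots X_n)^\top$.

Let $T$ be obtained from $S_t$ by replacing each $e_je_l^\top$ with $\pi(e_je_l^\top)$. The enlarged space is an orthogonal sum of sectors indexed by $\sigma\in\{0,1,2\}^t$. Expanding the power gives
$$(S_t^k)^\Gamma=\sum_{\sigma\in\{0,2\}^t}(T^k)_{\mathbf 0\to\sigma}.$$
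Split $T=T_{01}+T_{11}+T_{12}+T_{02}$ according to the block used. In any sector reached, at most $k$ slots are in state 1. If $i$ slots are in state 2 after a step, then on these sectors
$$\|T_{11}\|\le\Lambda_k,\qquad\|T_{01}\|^2\le t\Lambda_k,\qquad\|T_{12}\|^2\le i\Lambda_k,\qquad\|T_{02}\|^2\le it.$$
These four bounds are justified as follows.

- On each sector, $T_{11}$ is a sum of at most $k$ copies of $J$ on distinct slots.
- The block of $T_{01}$ for slot $s$ is $\beta_s^\top(\beta_s\iota_1)$, where $\beta_s$ acts on the middle factor of $\mathcal A_1$. Here $\|\beta_s\iota_1\|=\|B\|\le1$. For a fixed target sector, the row $[\beta_s^\top]_{s:\sigma_s=1}$ has squared norm at most $\Lambda_k$. Each source sector feeds at most $t$ targets.
- The same argument applies to $T_{12}^\top$, with $\iota_2$ in place of $\iota_1$ and $i$ in place of $t$.
- The blocks of $T_{02}$ are copies of $J^\Gamma$. There are $i$ in each block row and at most $t$ in each block column.

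Consider one of the $4^k$ monomials in these operators that ends with $n$ slots in state 2 and none in state 1. It has $n$ steps leaving state 0 and $n$ steps entering state 2. Its norm from sector $\mathbf 0$ is therefore at most $\sqrt{t^nn!}\,\Lambda_k^{k-n}$. Summing over the $\binom tn$ final sectors costs at most $\sqrt{t^n/n!}$, by Cauchy–Schwarz. So each monomial contributes at most $t^n\Lambda_k^{k-n}$, which proves (6).

**Step 4: Many slots.** Let $p=\lceil\log(D_AD_E)\rceil+8$ and $K=\max\{t,D_A,\Lambda_{12p}\}$. By (5), $K\le C(\kappa_A+t)$. Suppose for contradiction that $\Lambda:=\Lambda_t\ge2^{18}K$.

Assign the slots independently and uniformly to three groups. Let $Y_i$ be $3/\Lambda$ times the sum of $J_s$ over group $i$, so that $0\preceq Y_i\preceq3I$. For the top eigenvector $\psi$,
$$\mathbb E\sum_{i=1}^3\|Y_i\psi-\psi\|^2=\frac6{\Lambda^2}\sum_s\|J_s\psi\|^2\le\frac{6D_A}\Lambda\le0.01.$$
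Fix an assignment with $\|Y_i\psi-\psi\|\le0.1$ for all $i$.

Let $f(y)=\Pr\{\mathrm{Bin}(12p,y/3)\ge p\}$. This polynomial increases from $0$ to $1$ on $[0,3]$, and $f(1/2)\ge3/4$ by Chebyshev's inequality. The spectral measure of $Y_2$ at $\psi$ gives mass at most $0.04$ to $[0,1/2)$. Hence
$$\langle Y_1\psi,f(Y_2)Y_3\psi\rangle\ge\langle\psi,f(Y_2)\psi\rangle-0.21\ge0.72-0.21>\tfrac12.$$

On the other hand, $f$ contains only the powers $y^p,\dots,y^{12p}$, and the absolute values of its coefficients sum to at most $(5/3)^{12p}\le2^{12p}$. By (6),
$$\|f(Y_2)^\Gamma\|\le2^{12p}(12K/\Lambda)^p\le4^{-p}.$$
Now (4) gives $\|Y_1f(Y_2)Y_3\|\le(3t/\Lambda)^2D_AD_E\,4^{-p}<1/2$, a contradiction. ∎

We also record an elementary bound. The norm $\Lambda_t$ equals the norm of the block matrix $[\beta_s\beta_u^\top]_{s,u}$. Its diagonal blocks have norm at most $D_A$. By the entry formula in Step 1 with $W=I$, its other blocks are copies of $H^{T_A}\otimes I$. Therefore
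$$\Lambda_t\le D_A+(t-1)\|H^{T_A}\|.\tag{7}$$

### B.2 Proof of the Covariance Deviation Bound

Write $\Lambda_t^A=\Lambda_t$, and define $\Lambda_t^E$ by exchanging the two factors. Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ in each of $P_A$ and $P_E$. For a vector $f$ of polynomials, put $\|f\|_{L^2}^2=\mathbb E\|f\|^2$.

**Lemma 12.** Let $\theta=(1+t/m_A)(1+t/m_E)-1$ and
$$\eta=\sqrt{1+\theta}\left(\sqrt{\frac{\Lambda^A_t}{m_A}}+\sqrt{\frac{\Lambda^E_t}{m_E}}\right)+\sqrt{\frac{D+t(D_A+D_E)+t^2}m}.$$
For each $f\in\mathbb R^d\otimes\mathcal P_t$, we can write $PBf=f_1+f_2$ with
$$\big|\|f_1\|_{L^2}^2-\|Bf\|_{L^2}^2\big|\le\theta\|f\|_{L^2}^2,\qquad\|f_2\|_{L^2}\le\eta\|f\|_{L^2}.$$

*Proof.* Let $\partial_{ij}$ be differentiation in the $(i,j)$ entry of $\sqrt{m_A}P_A$, and let $\partial_{ij}^*$ be its $L^2$ adjoint. Multiplication by that entry is $\partial_{ij}+\partial_{ij}^*$, and $[\partial_{ij},\partial_{i'l}^*]=\delta_{ii'}\delta_{jl}$. So multiplication by $P_A$ is $L_A+R_A$, where $L_A=m_A^{-1/2}[\partial_{ij}]$ and $R_A=m_A^{-1/2}[\partial_{ij}^*]$.

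We use the standard Fock representation (Janson, 1997, Chapters 4 and 13). The $k$th Wiener chaos is isometric to the symmetric tensors in $(\mathbb R^{m_A}\otimes\mathcal A)^{\otimes k}$. On it, $\sum_i\partial_{ij}^*\partial_{il}$ acts as the sum over the $k$ slots of $I\otimes e_je_l^\top$. Label the input copy of $\mathcal A$ by $0$. On the $k$th chaos,
$$m_AR_A^*R_A=m_AI+\sum_{s=1}^k\mathrm{Swap}_{0s},\qquad m_AL_A^*L_A=\sum_{s=1}^k(\omega\omega^\top)_{0s}.$$
Conjugating $(\omega\omega^\top)_{0s}$ by $B$ gives $J_s$. Hence, in degrees at most $t$,
$$\|R_A^*R_A-I\|\le t/m_A,\qquad\|(L_A\otimes I)B\|^2\le\Lambda_t^A/m_A.$$
The same bounds hold for $E$.

Take $f_1=(R_A\otimes R_E)Bf$, which satisfies the first claim. The terms $(L_A\otimes R_E)Bf$ and $(R_A\otimes L_E)Bf$ account for the first part of $\eta$.

It remains to bound $(L_A\otimes L_E)B$. Let $b=\sum_{j,l}B(e_j\otimes e_l)\otimes e_j\otimes e_l$. Let $b_{su}$ be the map that inserts $b$ into $\mathcal V$, the $s$th $\mathcal A$-slot and the $u$th $\mathcal E$-slot. On each product of chaoses,
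$$m\,B(L_A^*L_A\otimes L_E^*L_E)B=\sum_{s,u}b_{su}b_{su}^\top.$$
Up to identity factors and relabeling of slots, the Gram block $b_{su}^\top b_{s'u'}$ equals

- $\operatorname{tr}H$, if $s=s'$ and $u=u'$;
- $\operatorname{tr}_AH$, if only $s=s'$;
- $\operatorname{tr}_EH$, if only $u=u'$;
- $H$, otherwise.

The block norms in any row sum to at most $D+t(D_A+D_E)+t^2$. This gives the last part of $\eta$. ∎

To pass to trace moments, let $Y$ be a symmetric $r\times r$ matrix with entries in $\mathcal P_2$. Suppose that $|\mathbb Ef^\top Yf|\le\xi\|f\|_{L^2}^2$ on $\mathbb R^r\otimes\mathcal P_{2p}$. The compression of $Y$ to this space has norm at most $\xi$, and it agrees with $Y$ on $\mathbb R^r\otimes\mathcal P_{2p-2}$. Hence
$$\mathbb E\operatorname{tr}Y^{2p}=\sum_i\|Y^pe_i\|_{L^2}^2\le\xi^{2p-2}\,\mathbb E\operatorname{tr}Y^2\le r\,\xi^{2p}.\tag{8}$$

*Proof of Theorem 3.* Put $\varepsilon_0=\varepsilon/600$, $p=\lceil\log D\rceil$ and $t=2p$. Apply Lemma 11, or (7) when $H^{T_A}=H$. For large enough $C$, the hypotheses give
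$$\varepsilon_0^2m_A\ge\Lambda_t^A+D_A+t+2\log(3/\delta),$$
the same inequality for $E$, and $\varepsilon_0^2m\ge D$.

**Expectation.** In Lemma 12 we have $\theta\le3\varepsilon_0^2$ and $\eta\le5\varepsilon_0$. So $Z$ satisfies the hypothesis of (8) with $\xi=48\varepsilon_0\ge\theta+2\sqrt{1+\theta}\,\eta+\eta^2$.

To bound $\mathbb E\operatorname{tr}Z^2$, put $\Delta_A=P_A^\top P_A-I$ and define $\Delta_E$ similarly. Then
$$P^\top P-I=\Delta_A\otimes I+I\otimes\Delta_E+\Delta_A\otimes\Delta_E.$$
The three terms are centered and uncorrelated. The covariance operators of $\Delta_A,\Delta_E$ have norms $2/m_A,2/m_E$. For unit $u,v$, the matrix $uv^\top$ and both of its partial traces have Frobenius norm at most $1$. Therefore
$$\mathbb E\big(u^\top(P^\top P-I)v\big)^2\le\frac2{m_A}+\frac2{m_E}+\frac4m\le8\varepsilon_0^2.$$
Summing in an eigenbasis of $H$ gives $\mathbb E\operatorname{tr}Z^2\le8\varepsilon_0^2D^2$. By (8),
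$$\mathbb E\|Z\|\le48\varepsilon_0D^{1/p}\le132\varepsilon_0.$$

**Tail.** Define
$$\Psi=\sup_{\|x\|=1}\Big|\sqrt{1+\|PBx\|^2}-\sqrt{1+\|Bx\|^2}\Big|.$$
Then $2\Psi\le\|Z\|\le\Psi(\Psi+2\sqrt2)$. Let $K_A=\|(P_A\otimes I)B\|$ and $K_E=\|(I\otimes P_E)B\|$. By Jensen's inequality, both $\mathbb EK_A^2$ and $\mathbb EK_E^2$ are at most $\mathbb E\|PB\|^2\le2$.

An $\ell$-Lipschitz function of one factor exceeds its mean by $\ell\varepsilon_0$ with probability at most $\delta/3$, by Gaussian concentration. We apply this three times:

- $K_E$ is $1$-Lipschitz in $P_E$;
- $\mathbb E[\Psi\mid P_E]$ is $\mathbb EK_A$-Lipschitz in $P_E$;
- given $P_E$, $\Psi$ is $K_E$-Lipschitz in $P_A$.

With probability at least $1-\delta$, we obtain $\Psi\le\mathbb E\Psi+4\varepsilon_0\le70\varepsilon_0$. On this event $\|Z\|\le280\varepsilon_0\le\varepsilon/2$. ∎

*Proof of Corollary 8.* Choose $p$ with $\log r=o(p)$ and $p=o(\min\{m_A,m_E\})$. Apply Lemmas 11 and 12 to the projector onto $V$, with $t=2p$. They give $\zeta:=\theta+\eta\to\sqrt y$. For $V$-valued $f$ with entries in $\mathcal P_t$,
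$$(1-\zeta)\|f\|_{L^2}\le\|Pf\|_{L^2}\le(1+\zeta)\|f\|_{L^2}.$$
Let $U$ be an orthonormal basis of $V$. Then (8) applies to $Y=U^\top P^\top PU-(1+\zeta^2)I$ with $\xi=2\zeta$. For fixed $a>0$, Markov's inequality gives $\Pr\{\|Y\|>2\zeta(1+a)\}\le r(1+a)^{-2p}\to0$. ∎

### B.3 Proof of the Lower Bounds

We use two known facts. First, a $\chi_k^2$ variable lies on either side of its mean with probability at least $0.3$. Second, if $P_A$ has $n$ columns, then $\|P_A^\top P_A-I\|\ge\frac12\sqrt{n/m_A}$ with probability at least $3/80$ (Hu et al., 2026, Appendix B.3).

*Proof of Theorem 4.* We take $F=\lambda\Pi$, where $\Pi$ projects onto a subspace $V$, so that $H=\Pi/2$. For each squared singular value $s$ of $P|_V$, guarantee (2) gives $|s/(1+s)-1/2|\le\varepsilon$. As $\varepsilon\le1/4$, this implies
$$\big|\|Pv\|^2-1\big|\le8\varepsilon\quad\text{for all unit }v\in V.\tag{9}$$

**The term $\kappa_A$.** Take $V$ from Lemma 10. With probability at least $3/80$, some unit $x$, depending only on $P_A$, has $|\|P_Ax\|^2-1|\ge\frac12\sqrt{n/m_A}$. Let $y=x^{\otimes(q-1)}$, so that $x\otimes y\in V$.

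With conditional probability at least $0.3$, $\|P_Ey\|$ lies on the same side of $1$ as $\|P_Ax\|$. The distortion of $x\otimes y$ is then at least $\frac12\sqrt{n/m_A}$. Since $0.3\cdot3/80>\delta$, (9) forces $m_A\ge n/(256\varepsilon^2)$.

**The product.** Take $V=\operatorname{span}\{e_i\otimes e_i:i\le r\}$ with $r=\lceil D\rceil$. Then $H$ has the required profile. The Gram matrix $Q$ of $P|_V$ is the entrywise product of $P_A^\top P_A$ and $P_E^\top P_E$.

For $j\ne1$, we have $\mathbb EQ_{1j}^2=1/m$ and $\mathbb EQ_{1j}^4\le81/m^2$. By Paley–Zygmund, $\sum_{j\ge2}Q_{1j}^2\ge(r-1)/(2m)$ with probability at least $1/324>\delta$. This sum is at most $\|Q-I\|^2$, so (9) forces $m\ge D/(256\varepsilon^2)$.

**The term $\log(D/\delta)$.** Use the same $V$, and let $\alpha=\Pr\{\chi^2_{m_A}/m_A>1+8\varepsilon\}$. Multiplying the variance of the underlying Gaussians by $1+8\varepsilon$ raises this probability to at least $0.3$, at relative entropy at most $16m_A\varepsilon^2$. The data-processing inequality gives
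$$0.3\log(1/\alpha)\le16m_A\varepsilon^2+\log2.$$
So the independent entries $Q_{ii}$ each exceed $1+8\varepsilon$ with probability at least $0.3\alpha\ge e^{-64m_A\varepsilon^2}/40$.

Since (9) fails with probability at most $\delta$, we must have $re^{-64m_A\varepsilon^2}/40\le2\delta$. As $D/\delta\ge80^2$, this gives $m_A\ge\log(D/\delta)/(128\varepsilon^2)$.

The bounds on $m_E$ follow by symmetry. ∎

*Proof of Proposition 5.* For fixed $M\succeq0$, Laurent and Massart (2000, Lemma 1) give $\operatorname{tr}(P_AMP_A^\top)\ge\frac12\operatorname{tr}M$ with probability at least $1-e^{-m_A/16}>0.06$. The same holds for $P_E$. Also, $\|Z\|\le1$ implies $\|PHP^\top\|\le2$.

Applying the trace bound to each factor in turn gives $\operatorname{tr}(PHP^\top)\ge d_\lambda/4$ with probability at least $0.06^2>10^{-4}$. Hence $2m\ge d_\lambda/4$.

Next, let $v$ be a top unit eigenvector of $\operatorname{tr}_AH$. With probability at least $0.06$, we have $\|P_Ev\|^2\ge1/2$. On this event, put $w=P_Ev/\|P_Ev\|$ and
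$$M=(I\otimes w^\top P_E)\,H\,(I\otimes P_E^\top w).$$
Then $\operatorname{tr}M\ge d_\lambda^A/2$. With conditional probability at least $0.06$, the matrix $P_AMP_A^\top$ has trace at least $d_\lambda^A/4$. It is an $m_A\times m_A$ compression of $PHP^\top$, so $2m_A\ge d_\lambda^A/4$. The bound on $m_E$ is symmetric. ∎
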